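# Near Optimal Private Linear Regression When the Label Adversary Has Read the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private and label-robust linear regression, an adversary reads $n$ examples in dimension $d$ and rewrites $k$ labels before a differentially private estimator is run. The usual guarantee protects the rewritten dataset, and the original records can leak through the new labels. We ask what it costs to make the whole pipeline $(\varepsilon,\delta)$-private for every such adversary. Group privacy gives an error of order $kd/(\varepsilon n)$. For $k\ge\varepsilon^{-2}$, we show that the optimal cost is $\tilde\Theta((d\sqrt k+k\sqrt d)/(\varepsilon n))$, and we achieve $\tilde O((d\sqrt k+kd^{3/4})/(\varepsilon n))$ in polynomial time. Under the bipartite planted clique conjecture, the exponent $3/4$ is optimal among all polynomial-time estimators when $k=o(\sqrt n)$. The hardness proof is a black-box reduction that turns any accurate estimator into an empirical mean while nearly preserving its worst-case stability.

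## 1 Introduction

Differential privacy (DP), introduced by Dwork et al. (2006), requires that the law of a released statistic barely change when one record is replaced. Consider linear regression from $n$ samples $y_i=x_i^\top w^*+z_i$, with $x_i\sim\mathcal N(0,\mathbf I_d)$, independent $z_i\sim\mathcal N(0,1)$, and $\|w^*\|\le1$. We call this the *standard model*. Its optimal error under $(\varepsilon,\delta)$-DP is $\tilde\Theta(\sqrt{d/n}+d/(\varepsilon n))$ (Cai et al., 2021; Liu et al., 2022).

Liu, Jain, Kong, Oh and Suggala (2023) add an adversary who reads every record and rewrites $k=\alpha n$ labels. Their efficient algorithm is DP, and the corruption adds only $\tilde O(\alpha)$ to its error. This privacy guarantee concerns the algorithm's input. However, each of the $k$ new labels may depend on one victim's record, so the guarantee does not pass to the original data.

The loss can be complete. By rewriting about $\alpha n$ labels, the adversary can make the data look like a clean sample from $w^*+\alpha v$ or from $w^*-\alpha v$, with the sign set by a secret bit. An estimator with error $\tilde O(\alpha)$ errs by only $\tilde O(\alpha/\sqrt d)$ along a typical unit vector $v$. Anyone who knows $v$ and $v^\top w^*$ can then read the bit from the release. This matters when a labeling or cleaning tool sees the raw data and the released model is its only channel to the outside.

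We call an estimator *tamper-proof* if it remains DP when composed with any such adversary, and we ask how accurate it can be. In the following statements, $k\ge\varepsilon^{-2}$ and $\delta\le n^{-2}$ is inverse polynomial in $n$. All errors are capped at a constant.

**Theorem 1** (informal version of Thms. 4 and 5). *The optimal error of a tamper-proof estimator in the standard model is*
$$\tilde\Theta\Big(\sqrt{\frac dn}+\frac{d\sqrt k+k\sqrt d}{\varepsilon n}\Big).$$

In particular, the robust rate $\tilde O(\alpha)$ is out of reach in high dimension: the price of corruption rises to $\alpha\sqrt d/\varepsilon$. The optimal estimator searches over all sets of $k$ covariates, and we can avoid this search at a cost.

**Theorem 2** (informal version of Thm. 4 with Lemma 4.1(b)). *A polynomial-time tamper-proof estimator achieves error*
$$\tilde O\Big(\sqrt{\frac dn}+\frac{d\sqrt k+kd^{3/4}}{\varepsilon n}\Big).$$

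Our main result is that this cost is necessary.

**Theorem 3** (informal version of Thm. 6). *Assume the bipartite planted clique conjecture. If $n\le d^{O(1)}$ and $k=o(\sqrt n)$, no polynomial-time tamper-proof estimator improves on Theorem 2 by more than logarithmic factors.*

**Contributions.** We formulate tamper-proof privacy, determine its minimax rate, and determine its polynomial-time rate for $k=o(\sqrt n)$. One consequence is the number of corrupted labels that can be tolerated while keeping the non-private error $\sqrt{d/n}$. For constant $\varepsilon$ and $d^2\le n\le d^{O(1)}$, it is as follows, up to logarithms.

| Estimators | Largest tolerable $k$ |
|---|---|
| Any DP estimator, through group privacy | $\sqrt n/d^{1/2}$ |
| Polynomial time (under the conjecture) | $\sqrt n/d^{1/4}$ |
| Unrestricted | $\sqrt n$ |

Sec. 2 gives the setting and the closest prior work. Sec. 3 presents the algorithm and the formal results, and Sec. 4 supplies the certificates that the algorithm uses. Sec. 5 outlines the reduction. All proofs are in the appendix.

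## 2 Problem formulation and background

Our lower bounds hold in the standard model, and our upper bounds hold more generally.

**Assumption 1** (sub-Gaussian model). *The pairs $(x_i,z_i)$ are i.i.d., and $y_i=x_i^\top w^*+z_i$. We have $\mathbb E x_i=0$, $\mathbb E x_ix_i^\top=\Sigma$ and $\mathbb E x_iz_i=0$. Both $\Sigma^{-1/2}x_i$ and $z_i/\sigma$ have sub-Gaussian norm at most $K$. Moreover, $\kappa^{-1}\mathbf I_d\preceq\Sigma\preceq\mathbf I_d$ and $\max\{\|w^*\|_\Sigma,\sigma\}\le R$. The numbers $K,\sigma,\kappa,R$ are known.*

**Assumption 2** ($k$-label corruption). *The estimator receives $\mathcal A(S)$, where $S$ is the clean dataset and $\mathcal A$ is an arbitrary map that keeps all covariates and changes at most $k$ labels. Here $1\le k\le n$.*

**Notations.** We write $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$ and $\mathrm{clip}_a(x)=x\min\{1,a/\|x\|\}$. The matrix $X$ has rows $x_i$. We set $L=\log(n\kappa R/(\sigma\delta))$, and $\tilde O$ hides powers of $L$. Constants $c,C>0$ depend only on $K$. The *risk* of an estimator $M$ is $\sup_{\|w^*\|\le1}(\mathbb E\|M(S)-w^*\|^2)^{1/2}$ in the standard model without corruption. Throughout, $\varepsilon\le1$.

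**Background on DP.** Write $Y\approx_{\varepsilon,\delta}Y'$ if $\mathbb P(Y\in E)\le e^\varepsilon\mathbb P(Y'\in E)+\delta$ for every event $E$, and likewise with $Y$ and $Y'$ exchanged. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(S)\approx_{\varepsilon,\delta}M(S')$ for all $S,S'$ that differ in one record.

**Definition 2.1.** *$M$ is $(k,\varepsilon,\delta)$-tamper-proof if $M\circ\mathcal A$ is $(\varepsilon,\delta)$-DP for every $\mathcal A$ in Assumption 2.*

As usual, privacy must hold on all datasets, while accuracy is required only under the model.

**Lemma 2.2.** *$M$ is $(k,\varepsilon,\delta)$-tamper-proof if and only if $M(S)\approx_{\varepsilon,\delta}M(S')$ whenever $S$ and $S'$ agree apart from one record and at most $2k$ further labels.*

### 2.1 Comparisons with the prior work

The existing route to Definition 2.1 is group privacy. One runs a DP estimator, such as that of Liu et al. (2023), Brown et al. (2024) or Anderson et al. (2025), with privacy parameter $\varepsilon/(2k+1)$. By the lower bound of Cai et al. (2021), this route cannot beat $kd/(\varepsilon n)$. Theorem 1 improves this by a factor of $\min\{\sqrt k,\sqrt d\}$, and Theorem 2 by a factor of $\min\{\sqrt k,d^{1/4}\}$.

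User-level DP also saves a factor of $\sqrt k$ (Levy et al., 2021; Narayanan et al., 2022). There the protected groups form a known partition, so each can be averaged and clipped. Our adversary picks the group after seeing the data. This freedom causes both the term $k\sqrt d$ and the computational gap.

Earlier computational gaps in private estimation follow from the principle that privacy implies robustness (Georgiev and Hopkins, 2022; Adil et al., 2026). That argument needs a hard robust estimation problem. In the range of Theorem 3, robust regression is easy, and the corruption does not even affect the optimal non-private rate.

**Our technical innovations.** The algorithm and the unconditional lower bound combine known tools. The new technique is in Theorem 3. Hardness results for certifying that a matrix has no small set of aligned rows are known (Wang et al., 2016; Hopkins and Li, 2019). But an estimator need not certify anything. It may be highly nonlinear, and it may choose the shape of its noise from the data. We remove the nonlinearity by polynomial extrapolation. We then show that noise of the right shape would itself reveal the planted structure.

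## 3 Tamper-proof linear regression

### 3.1 Algorithm

We use the update of Liu et al. (2023), a full-batch gradient step in which covariates and residuals are clipped separately. The effect of $k$ labels on this gradient is governed by
$$\Delta_k(X):=\max_{|T|\le k}\Big\|\sum_{i\in T}x_i\Big\|,$$
a form of *resilience* (Steinhardt et al., 2018). Liu et al. use resilience to prove accuracy. We need it for privacy, so the algorithm must bound it on every input.

A *$\gamma$-stable certificate* is a function $\Lambda\ge\Delta_k$, defined on matrices with rows of norm at most $\Theta$, that changes by at most $\gamma$ when one row is replaced. The adversary cannot alter covariates, so $\Lambda(X)$ can be released with ordinary single-record noise.

**Algorithm 1: Tamper-proof linear regression.** The constants $C_1,\dots,C_4$ are sufficiently large and are chosen in this order.

1. Set $\Theta=C_1\sqrt{dL}$, $\bar\sigma=C_1\sigma\sqrt L$, $N=\lceil C_2\kappa\rceil$ and $J=\lceil\log_2(nR/\sigma)\rceil$. Replace each $x_i$ by $\mathrm{clip}_\Theta(x_i)$.
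2. Draw $\zeta\sim\mathrm{Lap}(1)$ and set $\hat\Lambda=\Theta+\max\{0,\ \Lambda(X)+(2\gamma/\varepsilon)(\zeta+3L)\}$.
3. Set $\beta=C_4L^2\big(\sqrt{d/n}+\sqrt{\kappa d}\,\hat\Lambda/(\varepsilon n)\big)$, $w_0=0$ and $r_0=R$.
4. For $j=0,\dots,J-1$:
   - Set $\theta_j=r_j+\bar\sigma$ and $\phi_j=C_3\theta_j\hat\Lambda\sqrt{JNL}/(\varepsilon n)$. Let $\Pi_j$ be the projection onto the Euclidean ball of radius $\sqrt\kappa\,r_j$ around $w_j$.
   - Starting from $v_0=w_j$, with independent $\xi_t\sim\mathcal N(0,\phi_j^2\mathbf I_d)$, take $N$ steps
   $$v_{t+1}=\Pi_j\Big(v_t-\frac14\Big(\frac1n\sum_ix_i\,\mathrm{clip}_{\theta_j}(x_i^\top v_t-y_i)+\xi_t\Big)\Big).$$
   - Set $w_{j+1}=\frac1N\sum_{t=1}^Nv_t$ and $r_{j+1}=r_j/4+\beta\theta_j$.
5. Return $w_J$.

### 3.2 Analysis

**Theorem 4.** *With any $\gamma$-stable certificate, Algorithm 1 is $(k,\varepsilon,\delta)$-tamper-proof. Suppose further that Assumptions 1 and 2 hold with $k\le cn$, and that $\Lambda(X)\le\bar\Lambda$ with probability at least $1-n^{-3}$. If*
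$$\mathcal E:=\sqrt{\frac dn}+\frac{\sqrt{\kappa d}\,(\bar\Lambda+\sqrt d+\gamma/\varepsilon)}{\varepsilon n}\le\frac c{L^3},$$
*then $\|w_J-w^*\|_\Sigma\le CL^{7/2}\sigma\mathcal E$ with probability at least $1-n^{-2}$.*

The proof is in App. C. The first two certificates in Sec. 4 have $\gamma=2\Theta$, so the term $\gamma/\varepsilon$ is absorbed when $k\ge\varepsilon^{-2}$. They give the upper bounds in Theorems 1 and 2. Projecting the output onto the unit ball turns these into bounds on the risk.

**Removing the condition number.** For Gaussian covariates, Kamath et al. (2019) give an efficient DP algorithm that uses $\tilde O(d^{3/2}/\varepsilon)$ samples and, with high probability, finds $A$ with $\mathbf I_d\preceq A\Sigma A\preceq1000\,\mathbf I_d$. It reads no labels, so it is tamper-proof as it stands. Running it on half of the data and preconditioning the other half removes the factor $\sqrt\kappa$. When $k\ge d$, nontrivial accuracy already requires this many samples, up to logarithms.

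### 3.3 Lower bounds

Both lower bounds use accuracy only on clean data, and privacy only against changes to $k$ labels. They therefore also apply to group DP, and to adversaries who may change covariates.

**Theorem 5.** *Let $1/n\le\varepsilon\le1$ and $\delta\le n^{-2}$. Every $(k,\varepsilon,\delta)$-tamper-proof estimator has risk at least*
$$c\min\Big\{1,\ \sqrt{\frac dn}+\frac{d\sqrt k+k\sqrt d}{\varepsilon n}\Big\}.$$

For efficient estimators we use the following assumption from Brennan and Bresler (2020). Algorithms may use real arithmetic and draw Gaussian variables.

**Conjecture 3.1** (bipartite planted clique). *Let $m$ and $d$ be polynomially related, with $k=o(\sqrt m)$ and $\ell=o(\sqrt d)$. Under the null, a matrix is uniform in $\{\pm1\}^{m\times d}$. Under the alternative, a uniformly chosen $k\times\ell$ submatrix of it is set to $+1$. Every randomized polynomial-time test distinguishes the two with advantage $o(1)$.*

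**Theorem 6.** *Assume Conjecture 3.1. Let $d\to\infty$ with $d\le n\le d^{O(1)}$, $k=o(\sqrt n)$, $1/n\le\varepsilon\le1$ and $\delta\le n^{-2}$. For all large $d$, every polynomial-time $(k,\varepsilon,\delta)$-tamper-proof estimator has risk at least*
$$\min\Big\{c,\ \frac{kd^{3/4}}{\varepsilon n\log^4n}\Big\}.$$

The proofs are in Apps. E and F.

## 4 Certificates for the resilience of the covariates

The exact value $\Delta_k$ is itself a certificate. For an efficient one, join two rows by an edge when $\langle x_i,x_j\rangle>\tau:=C\Theta\sqrt L$, and let $\nu(X)$ be the size of a maximum matching in this graph. Define
$$\Lambda_{\rm pair}(X)=\sqrt{k\Theta^2+k^2\tau}+2\Theta\,\nu(X).$$

When both $n$ and $k/n$ are large, higher moments do better. For a fixed integer $t\ge1$, let $\mu_t(X)$ be the least spectral norm of a symmetric matrix $A$ such that $\langle v^{\otimes t},Av^{\otimes t}\rangle=\sum_i\langle x_i,v\rangle^{2t}$ for all $v$. This is a semidefinite program of size $d^{O(t)}$. With $\lambda=(n/k)^{1/(2t)}$, define
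$$\Lambda_t(X)=k\lambda\,(1+\mu_t(X)/n).$$

**Lemma 4.1.** *Each function below is a $\gamma$-stable certificate. Under Assumption 1, it is at most $\bar\Lambda$ with probability at least $1-n^{-3}$.*

- *(a) $\Delta_k$, with $\gamma=2\Theta$ and $\bar\Lambda=\tilde O(\sqrt{kd}+k)$.*
- *(b) $\Lambda_{\rm pair}$, with $\gamma=2\Theta$ and $\bar\Lambda=\tilde O(\sqrt{kd}+kd^{1/4})$.*
- *(c) $\Lambda_t$, with $\gamma=k\lambda\Theta^{2t}/n$. If the covariates are Gaussian and $n\ge(dL)^{2t}$, then $\bar\Lambda=O_t(k\lambda)$.*

For $n\ge(dL)^{2t}/\varepsilon$ and $\alpha=k/n$, part (c) gives a polynomial-time privacy cost of $\tilde O(\sigma\sqrt{\kappa d}\,\alpha^{1-1/(2t)}/\varepsilon)$. Hence some upper limit on $k$ is needed in Theorem 6.

## 5 Sketch of the main ideas in the analysis

We describe the proof of Theorem 6. A planted biclique hides $k$ covariates that each have inner product about $d^{1/4}$ with a unit vector $v$. Flipping the signs of their residuals can move the least squares estimate by $kd^{1/4}/n$ along $v$. Masking this shift with isotropic noise costs $kd^{3/4}/(\varepsilon n)$. Two steps extend this calculation to an arbitrary estimator.

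First, keep each input row with probability $p$, redraw the others, and take the expected estimation error. The result is a polynomial in $p$. By symmetry, its linear coefficient is a multiple of the empirical mean of the rows, and accuracy forces the multiple to be large. We recover this coefficient from $O(\log n)$ values of $p$, using weights of total size $O(\log^2n)$. The resulting function inherits the stability of the estimator on *every* input. On random inputs it agrees with the empirical mean to inverse polynomial precision, and this agreement can be checked efficiently.

Second, suppose the check passes on a planted input and on its flipped copy. Then the function moves far along $v$. Privacy allows this only if $v$ nearly lies in the subspace where the estimator has large variance, and accuracy makes that subspace small on random inputs. We compute the subspace separately for two halves of the rows. Under the null the two subspaces are independent and far apart. With a planted biclique, both nearly contain $v$.

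## 6 Discussion

Protecting the original records from a label adversary is much cheaper than group privacy suggests. It is also much more expensive than robustness alone, and part of that expense is computational.

Three cases remain open. For $k\gtrsim\sqrt n$, our efficient upper bounds and our lower bounds do not match in general. For $k<\varepsilon^{-2}$, Theorem 4 has an additional term $d/(\varepsilon^2n)$. Finally, we do not know whether the factor $\sqrt\kappa$ is needed when $n\ll d^{3/2}/\varepsilon$.

## References

- Acharya, Sun, Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
- Adil, Błasiok, Chen, Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
- Anderson, Bakshi, Majid, Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321, 2025.
- Brennan, Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
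- Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo, Smith. Insufficient statistics perturbation. COLT 2024.
- Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- Cai, Wang, Zhang. The cost of privacy. Annals of Statistics, 2021.
- Diakonikolas, Gao, Kane, Pensia, Xie. Robust regression with adaptive contamination in response. arXiv:2604.04228, 2026.
- Diakonikolas, Hopkins, Pensia, Tiegel. SoS certificates for sparse singular values and their applications. STOC 2025.
- Dwork, Lei. Differential privacy and robust statistics. STOC 2009.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- Feldman, Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.
- Georgiev, Hopkins. Privacy induces robustness. NeurIPS 2022.
- Hopkins, Li. How hard is robust mean estimation? COLT 2019.
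- Hu, Sanyal, Schölkopf. Provable privacy with non-private pre-processing. ICML 2024.
- Iverson, Kamath, Mouzakis, Smith. Robust statistical estimators with bounded empirical sensitivity. Preprint, 2026.
- Kamath, Li, Singhal, Ullman. Privately learning high-dimensional distributions. COLT 2019.
- Karmalkar, Price. Compressed sensing with adversarial sparse noise via L1 regression. SOSA 2019.
- Levy, Sun, Amin, Kale, Kulesza, Mohri, Suresh. Learning with user-level privacy. NeurIPS 2021.
- Liu, Jain, Kong, Oh, Suggala. Near optimal private and robust linear regression. arXiv:2301.13273, 2023.
- Liu, Kong, Oh. Differential privacy and robust statistics in high dimensions. COLT 2022.
- Narayanan, Mirrokni, Esfandiari. Tight and robust private mean estimation with few users. ICML 2022.
- Song, Ristenpart, Shmatikov. Machine learning models that remember too much. CCS 2017.
- Steinhardt, Charikar, Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.
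- Tramèr et al. Truth serum: poisoning machine learning models to reveal their secrets. CCS 2022.
- Wang, Berthet, Plan. Average-case hardness of RIP certification. NeurIPS 2016.

# Appendix

## A Related work

**Leakage through the training pipeline.** Song et al. (2017) show that malicious training code can hide data in a model, and Tramèr et al. (2022) use poisoning to strengthen privacy attacks. Hu et al. (2024) bound the extra privacy loss caused by specific non-private preprocessing steps. Definition 2.1 covers every preprocessing step within a label budget, and we optimize over the estimator.

**Label robustness and sensitivity.** Non-private regression with corrupted labels is studied by Karmalkar and Price (2019) and Diakonikolas et al. (2026), among others. Iverson et al. (2026) study how far an optimal Gaussian mean estimator must move when $k$ points of a typical sample change, and find the order $(\sqrt{kd}+k)/n$. The privacy cost in Theorem 1 is $\sqrt d/\varepsilon$ times this quantity. Diakonikolas et al. (2025) give certificates for sparse singular values that are more refined than Lemma 4.1(c).

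**Tools.** Releasing a sensitivity bound before adding noise goes back to Dwork and Lei (2009). App. E uses the score attack (Cai et al., 2021) and the private Assouad method (Acharya et al., 2021). The extrapolation in App. F is related to the higher-order jackknife, and its weights are those of Markov's inequality for polynomials.

## B Preliminary on differential privacy

**Proof of Lemma 2.2.** Corrupted versions of two neighbors agree apart from one record and $2k$ labels, so the condition is sufficient.

Conversely, let $S\ne S'$ be such a pair. We may take the exceptional record $i$ to be one where they differ. Split the other differing labels into sets $T_1,T_2$ of size at most $k$. Let $S_0$ be $S$ with the labels of $S'$ on $T_1$, and let $S_0'$ be $S'$ with the labels of $S$ on $T_2$. These two datasets differ exactly in record $i$. The map that sends $S_0$ to $S$, sends $S_0'$ to $S'$, and fixes everything else is an admissible adversary. ∎

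**Lemma B.1** (Bun and Steinke, 2016). *Fix two inputs. Suppose adaptively chosen queries are answered with noise $\mathcal N(0,\phi_t^2\mathbf I)$, and the $t$-th query differs between the inputs by at most $s_t$ in norm. If always $\sum_ts_t^2/(2\phi_t^2)\le\varrho$, then the two transcripts are $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-close for every $\delta\in(0,1)$.*

**Lemma B.2** (cf. Feldman and Steinke, 2017). *If $Y\approx_{\varepsilon,\delta}Y'$, $\varepsilon\le1$ and $|f|\le b$, then*
$$|\mathbb Ef(Y')-\mathbb Ef(Y)|\le2\varepsilon\,\mathbb E|f(Y)|+2b\delta.$$

*Proof.* Integrating over level sets gives $\mathbb Ef_+(Y')\le e^\varepsilon\mathbb Ef_+(Y)+b\delta$ and $\mathbb Ef_-(Y')\ge e^{-\varepsilon}\mathbb Ef_-(Y)-b\delta$. Subtract, use $e^\varepsilon-1\le2\varepsilon$, and repeat for $-f$. ∎

## C Proof of Theorem 4 on the analysis of Algorithm 1

By convexity, and by separating positive from negative coefficients,
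$$\Big\|\sum_{i\in T}b_ix_i\Big\|\le2\Delta_k(X)\qquad\text{whenever }|T|\le k\text{ and }|b_i|\le1.\tag{1}$$

**Step 1: Privacy.** Let $S,S'$ be as in Lemma 2.2, and let $X$ be the clipped covariates of $S$. The covariates differ in at most one row, so the two laws of $\hat\Lambda$ are $(\varepsilon/2,0)$-close. On input $S$, we have $\hat\Lambda\ge\Theta+\Delta_k(X)$ except with probability $\delta/2$.

Fix such a value of $\hat\Lambda$. By (1), at any point the two gradients in phase $j$ differ by at most
$$\frac{\theta_j}n\big(2\Theta+8\Delta_k(X)\big)\le\frac{8\theta_j\hat\Lambda}n.$$
Lemma B.1 applies with $\varrho=32\varepsilon^2/(C_3^2L)$, so the outputs given $\hat\Lambda$ are $(\varepsilon/2,\delta/2)$-close. Integrating over $\hat\Lambda$ gives $\mathbb P(M(S)\in E)\le e^\varepsilon\mathbb P(M(S')\in E)+\delta$.

**Step 2: Conditions on the clean data.** The bound on $\mathcal E$ implies $n\ge CdL^6$. With probability at least $1-n^{-2}/2$, all of the following hold.

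- No covariate is clipped, and $|z_i|\le\bar\sigma/2$ for all $i$.
- $X^\top X/n\preceq2\mathbf I_d$ and $\|\frac1n\sum_i\Sigma^{-1/2}x_iz_i\|\le C\sigma\sqrt{dL/n}$.
- For every $h$, at least $2p_0n$ indices satisfy $|x_i^\top h|\ge\|h\|_\Sigma/2$, where $p_0>0$ depends only on $K$.
- $\Delta_k(X)\le\hat\Lambda\le\Theta+\bar\Lambda+12\gamma L/\varepsilon$. Hence $\beta\le CL^3\mathcal E\le1/4$.

The first two are standard sub-Gaussian and Bernstein bounds. The third follows from the Paley–Zygmund inequality and uniform convergence over slabs, which have VC dimension $O(d)$. The fourth follows from the Laplace tail. We take $k\le p_0n$.

**Step 3: Growth of the loss.** Let $f(w)=\frac1n\sum_iH(x_i^\top w-y_i)$, where $H$ is the Huber function with $H'=\mathrm{clip}_{\theta_j}$ and the $y_i$ are the corrupted labels. Then $f$ is convex and $2$-smooth. By (1),
$$g:=\|\Sigma^{-1/2}\nabla f(w^*)\|\le C\sigma\sqrt{dL/n}+4\theta_j\sqrt\kappa\,\Delta_k(X)/n\le C\beta\theta_j/C_4.$$
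Consider $f(w^*+h)-f(w^*)-\langle\nabla f(w^*),h\rangle$. Every sample contributes a nonnegative amount. An uncorrupted sample contributes at least $\frac1{2n}\min\{(x_i^\top h)^2,\theta_j^2/4\}$, since $|z_i|\le\theta_j/2$. With $c_0=p_0/8$, this gives
$$f(w^*+h)-f(w^*)\ge c_0\|h\|_\Sigma^2-g\|h\|_\Sigma\qquad\text{for }\|h\|_\Sigma\le\theta_j.\tag{2}$$

**Step 4: Convergence.** We show by induction that $\|w_j-w^*\|_\Sigma\le r_j$. Given this for $j$, the point $w^*$ lies in the ball of phase $j$. Smoothness, convexity and the optimality condition of the projection give the usual inequality
$$f(v_{t+1})-f(w^*)\le2\|v_t-w^*\|^2-2\|v_{t+1}-w^*\|^2+\tfrac14\|\xi_t\|^2+\langle\xi_t,w^*-v_t\rangle.$$
Given the past, the last term is a centered Gaussian with variance at most $4\kappa r_j^2\phi_j^2$. We average over $t$. Except with probability $n^{-2}/(2J)$,
$$f(w_{j+1})-f(w^*)\le\frac{2\kappa r_j^2}N+C\phi_j^2dL+C\phi_jr_j\sqrt{\frac{\kappa L}N}\le\frac{3\kappa r_j^2}N+C'\phi_j^2dL.$$
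For large $C_2$ and $C_4$, the right side is less than $\frac{c_0}2(r_j^2/16+\beta^2\theta_j^2)\le\frac{c_0}2r_{j+1}^2$.

On the other hand, $2g/c_0\le r_{j+1}\le\theta_j$. By (2), $f(w^*+h)-f(w^*)\ge\frac{c_0}2r_{j+1}^2$ when $\|h\|_\Sigma=r_{j+1}$, and by convexity the same holds for longer $h$. This completes the induction.

Finally, $r_{j+1}\le r_j/2+\beta\bar\sigma$. Hence $r_J\le\sigma/n+2\beta\bar\sigma\le CL^{7/2}\sigma\mathcal E$. ∎

## D Proof of Lemma 4.1 on the certificates

Except with probability $n^{-4}$ no covariate is clipped, so we prove the bounds $\bar\Lambda$ for unclipped covariates.

**(a)** Replacing a row changes every subset sum by at most $2\Theta$. For fixed $T$ with $|T|\le k$, the sum $\sum_{i\in T}x_i$ has sub-Gaussian norm $O(\sqrt k)$. Its length therefore exceeds $C\sqrt k(\sqrt d+s)$ with probability at most $e^{-s^2}$. Take $s^2=CkL$ and a union bound over at most $(n+1)^k$ sets.

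**(b)** After deleting the $2\nu(X)$ endpoints of a maximum matching, no edge remains. Any $k$ or fewer remaining rows thus have a sum of squared length at most $k\Theta^2+k^2\tau$. The deleted rows add at most $2\Theta\nu(X)$ to the length, so $\Lambda_{\rm pair}\ge\Delta_k$.

Changing the edges at one vertex changes $\nu$ by at most one, which gives stability. Given $x_j$ with $\|x_j\|\le\Theta$, the product $\langle x_i,x_j\rangle$ has sub-Gaussian norm $O(\Theta)$. By a union bound, the graph is empty with the required probability.

**(c)** Every real $b$ satisfies $b\le\lambda+\lambda^{1-2t}b^{2t}$. Apply this to $b=\langle x_i,v\rangle$ for a unit vector $v$, and sum over $T$. Since $\lambda^{-2t}=k/n$, we get $\Delta_k\le\Lambda_t$.

Let $Z_i=(x_ix_i^\top)^{\otimes t}$. When row $i$ is replaced, adding $Z_i'-Z_i$ keeps $A$ feasible, so $\mu_t$ changes by at most $\Theta^{2t}$.

For Gaussian rows, $A=n(2t-1)!!\,\Sigma^{\otimes t}+\sum_i(Z_i-\mathbb EZ_i)$ is feasible. The squared Frobenius norm of the last sum is a Gaussian polynomial of degree $4t$ with mean $O_t(nd^{2t})$. By hypercontractivity, that norm is $O_t(\sqrt n(dL)^t)=O_t(n)$ with the required probability. ∎

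## E Proof of Theorem 5 on the statistical lower bound

Let $M$ have risk $\rho$. We may project its output onto the unit ball, so the error $e=M(S)-w^*$ has $\|e\|\le2$. We may also assume $\rho\le1/8$.

**Step 1: Accuracy forces correlation.** Draw $w^*$ from the density $\pi(w)\propto(1-\|w\|^2)^{d+2}$ on the unit ball. This is the law of the first $d$ coordinates of a uniform unit vector in $\mathbb R^{3d+6}$. Since $\|w^*\|^2\sim\mathrm{Beta}(d/2,d+3)$,
$$\mathbb E\|\nabla\log\pi(w^*)\|^2=\frac{d(d+2)(3d+4)}{d+1}\le16d^2.$$
Integration by parts in $w^*$ gives $\mathbb E\langle e,\sum_ix_iz_i+\nabla\log\pi(w^*)\rangle=d$. Therefore
$$\mathbb E\Big\langle e,\sum_ix_iz_i\Big\rangle\ge d-4d\rho\ge\frac d2.\tag{3}$$
Cauchy–Schwarz now yields $\rho\ge\frac12\sqrt{d/n}$. We may thus assume $n\ge\max\{d,32\}$.

**Step 2: The term $d\sqrt k$.** Partition $[n]$ into $m\le2n/k$ sets of size at most $k$. For one such set $T$, put $g_T=\sum_{i\in T}x_iz_i$. Let $e'$ be the error after the noise variables in $T$ are redrawn. The original $z_i$, $i\in T$, are independent of $(e',X)$, and $(e',X)$ has the law of $(e,X)$. Hence
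$$\mathbb E\langle e',g_T\rangle=0,\qquad\mathbb E\langle e',g_T\rangle^2=\sum_{i\in T}\mathbb E\langle e,x_i\rangle^2.$$
The two datasets differ in at most $k$ labels. Apply Lemma B.2 conditionally on both datasets and on $w^*$, with $b=2\|g_T\|$. Summing over the partition and using (3) and Cauchy–Schwarz gives
$$\frac d2\le2\varepsilon\sqrt{m\,\mathbb E\|Xe\|^2}+4m\delta\sqrt{kd}.$$
The last term is at most $d/4$. The bound $\mathbb P(\|X\|_2>2\sqrt n+s)\le e^{-s^2/2}$ gives $\mathbb E\|Xe\|^2\le9n\rho^2+C\le C'n\rho^2$. Thus $\rho\ge cd\sqrt k/(\varepsilon n)$.

**Step 3: The term $k\sqrt d$.** Let $h=\min\{k/(\varepsilon n),2/\sqrt d\}$, and now draw $w^*$ uniformly from $\{\pm h/2\}^d$. Consider two parameters that differ in coordinate $j$. Use the same covariates for both, and couple the labels maximally. Label $i$ differs with probability at most $h\,\mathbb E|x_{ij}|/\sqrt{2\pi}\le h/3$. So, with probability at least $2/3$, at most $k/\varepsilon$ labels differ.

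On this event the datasets are joined by $\lceil1/\varepsilon\rceil$ changes of at most $k$ labels each. The outputs are then $(2,2e^2\delta/\varepsilon)$-close, and $2e^2\delta/\varepsilon\le1/2$. The two probabilities of getting the sign of $w_j^*$ wrong therefore sum to at least $\frac23\cdot\frac1{2e^2}$. A wrong sign costs $h^2/4$ in squared error. Summing over $j$ gives $\rho^2\ge cdh^2$. ∎

## F Proof of Theorem 6 on the computational lower bound

Let $U=(u_1,\dots,u_n)$ denote a list of unit vectors in $\mathbb R^d$. Write $U^{(T)}$ for the list with the vectors indexed by $T$ negated. We say $U$ is *uniform* if its vectors are independent and uniform on the sphere.

### F.1 Linearizing an arbitrary estimator

**Lemma F.1.** *Let $n\ge d$ be large, and let $M$ be $(k,\varepsilon,\delta)$-tamper-proof with risk at most $\rho\le1/8$. There are a number $a\ge c\sqrt d/(n\log n)$, an odd function $G(U)\in\mathbb R^d$, and a random vector $\tilde e(U)$ of norm at most $2$ with the following properties. Write $V(U)=\mathbb E[\tilde e(U)\tilde e(U)^\top\mid U]$.*

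1. *For uniform $U$, we have $\mathbb E\|G(U)-a\sum_iu_i\|^2\le n^{-10}$ and $\mathbb E\|\tilde e(U)\|^2\le\rho^2$.*
2. *For every $U$, every $|T|\le k$ and every unit vector $h$,*
$$|\langle h,G(U)-G(U^{(T)})\rangle|\le C\log^2n\,\Big(\varepsilon\sqrt{h^\top V(U)h}+\delta\Big).$$
3. *For every orthogonal $Q$, the vector $\tilde e(QU)$ has the law of $Q\tilde e(U)$.*
4. *With oracle access to $M$, one can sample $\tilde e(U)$ in polynomial time. One can also estimate $a$ and $G(U)$ to any inverse polynomial accuracy, with failure probability $o(1)$.*

*Proof.* Project the output of $M$ onto the unit ball. Symmetrize $M$ by permuting the records at random, applying a uniformly random orthogonal map to the covariates, and undoing that map on the output. These changes preserve privacy and the risk bound.

**Step 1: From unit vectors to regression data.** Put $B=C\sqrt d\log n$. Given $U$, draw $w^*\sim\pi$ as in App. E. Independently for each $i$, draw $r_i\sim\chi_d$, $z_i\sim\mathcal N(0,1)$, and a sign $s_i$ with $\mathbb E[s_i\mid r_i,z_i]=\mathrm{clip}_1(r_iz_i/B)$. Set
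$$x_i=s_ir_iu_i,\qquad y_i=x_i^\top w^*+z_i,\qquad e(U)=M(X,y)-w^*.$$
The triples $(r_i,z_i,s_i)$ and $(r_i,-z_i,-s_i)$ have the same law. Negating $u_i$, $z_i$ and $s_i$ together keeps $x_i$ and changes only $y_i$. By Lemma 2.2,
$$e(U)\approx_{\varepsilon,\delta}e(U^{(T)})\qquad\text{for all }U\text{ and }|T|\le k.\tag{4}$$
Since $\pi$ is rotation invariant, $e(QU)$ has the law of $Qe(U)$ for every orthogonal $Q$.

Now let $U$ be uniform. Then $s_iu_i$ is uniform and independent of $(r_i,z_i,s_i)$. So the data follow the standard model, and $\mathbb E[u_i\mid w^*,X,z]=\mathrm{clip}_B(x_iz_i)/B$. The variable $\|x_iz_i\|/\sqrt d$ has bounded sub-exponential norm. By (3),
$$\mathbb E\Big\langle e(U),\sum_iu_i\Big\rangle\ge\frac1B\Big(\frac d2-2n\,\mathbb E(\|x_1z_1\|-B)_+\Big)\ge\frac d{4B}.\tag{5}$$

**Step 2: The linear part.** Let $F(U)=\mathbb E[e(U)\mid U]$, and let $F=\sum_{I\subseteq[n]}F_I$ be its Hoeffding decomposition for uniform $U$. The terms are orthogonal. The term $F_I$ depends only on the vectors indexed by $I$ and has mean zero in each of them.

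Equivariance gives $F_\emptyset=0$. The vector $F_{\{i\}}(u_i)$ is fixed by every orthogonal map that fixes $u_i$, so it is a multiple of $u_i$. By rotation and permutation symmetry, $F_{\{i\}}=au_i$ for a single constant $a=\mathbb E\langle e(U),u_1\rangle$. By (5), $a\ge d/(4Bn)$.

Define $e_p(U)$ by keeping each $u_i$ independently with probability $p$, redrawing the others uniformly, and applying $e$. Then
$$\mathbb E[e_p(U)\mid U]=\sum_Ip^{|I|}F_I(U).$$
Conditioning on the redrawn vectors shows that $e_p$ also satisfies (4). It is equivariant, and for uniform $U$ it has the same law as $e(U)$.

**Step 3: Extrapolation.** Let $D=\lceil6\log_2n\rceil$ and $p_j=(1-\cos(j\pi/D))/4\in[0,\frac12]$ for $j=0,\dots,D$. Let $c_j$ be the derivative at $0$ of the $j$-th Lagrange basis polynomial for these nodes. Then $\sum_jc_jq(p_j)=q'(0)$ for every polynomial $q$ of degree at most $D$.

The product formula for the basis shows that $c_j$ has sign $(-1)^{j+1}$. Take $q(p)$ to be the degree-$D$ Chebyshev polynomial evaluated at $1-4p$. It has $q(p_j)=(-1)^j$ and $q'(0)=-4D^2$, so $\sum_j|c_j|=4D^2$. Define
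$$G(U)=\sum_jc_j\,\mathbb E[e_{p_j}(U)\mid U],$$
and let $\tilde e(U)=e_{p_j}(U)$ with $j$ drawn with probability $|c_j|/(4D^2)$.

The coefficient of $F_I$ in $G$ is $\sum_jc_jp_j^{|I|}$. It equals $1$ for $|I|=1$, vanishes for all other $|I|\le D$, and has absolute value at most $4D^22^{-D}$ for $|I|>D$. By orthogonality,
$$\mathbb E\Big\|G(U)-a\sum_iu_i\Big\|^2\le(4D^22^{-D})^2\rho^2\le n^{-10}.$$
Together with Step 2, this proves property 1.

Apply Lemma B.2 to each $e_{p_j}$ with $f=\langle h,\cdot\rangle$. This bounds the left side of property 2 by $4D^2(2\varepsilon\,\mathbb E|\langle h,\tilde e(U)\rangle|+4\delta)$, and Cauchy–Schwarz gives the claim. Property 3 and the oddness of $G$ follow from equivariance. Property 4 follows by averaging independent bounded samples. ∎

### F.2 The test

Let $\rho$ be the lower bound claimed in Theorem 6, with $c\le1/8$ sufficiently small. If $k\le\sqrt d\log^2n$, then $kd^{3/4}\le d\sqrt k\log n$, and Theorem 5 already gives the claim. Suppose, then, that for infinitely many $d$ we have $k>\sqrt d\log^2n$ and $M$ has risk less than $\rho$.

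We refute Conjecture 3.1 with $m=2n$ and $\ell=\lceil\sqrt d/\log n\rceil$. Note that $k\ell/d\to\infty$. Also $\varepsilon\rho\ge c/n$, so for large $d$,
$$\max\{\delta,n^{-4}\}\le\varepsilon\rho/\sqrt d,\qquad n^{-4}\le\rho^2/d.\tag{6}$$

Given a $2n\times d$ sign matrix, multiply each entry by the absolute value of an independent standard Gaussian, and scale each row to unit length. Let $U_1$ and $U_2$ be the first and last $n$ rows. Write $\mathrm{res}(U)=\|G(U)-a\sum_iu_i\|$. For $b=1,2$, using independent randomness, do the following.

- Estimate $\mathrm{res}(U_b)$ to within $n^{-4}$.
- Average polynomially many samples of $\tilde e(U_b)\tilde e(U_b)^\top$ to get $\tilde V_b$ with $\|\tilde V_b-V(U_b)\|_2\le n^{-4}$.
- Let $P_b$ be the projection onto the span of the eigenvectors of $\tilde V_b$ with eigenvalue above $10^4\rho^2/d$.

All estimates are accurate with probability $1-o(1)$. The test *accepts* if both estimated residuals are at most $2n^{-4}$ and $\|P_1P_2\|_2\le1/2$. It runs in polynomial time.

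**Under the null.** The lists $U_1,U_2$ are independent and uniform. By property 1, the residual conditions hold with probability $1-o(1)$. Since $\mathbb E\,\mathrm{Tr}\,\tilde V_b\le\rho^2$, both ranks are at most $d/100$ with probability at least $0.98$.

Given the ranks, the two ranges are independent and uniformly distributed, by property 3. If either rank is zero, then $P_1P_2=0$. Otherwise write the range of $P_2$ as the column span of a standard Gaussian matrix $Z$. The usual bounds on Gaussian singular values give, with probability $1-o(1)$,
$$\|P_1P_2\|_2\le\frac{\|P_1Z\|_2}{s_{\min}(Z)}\le\frac{0.2+o(1)}{0.9-o(1)}<\frac12.$$
The test accepts with probability at least $0.98-o(1)$.

**Under the alternative.** Let $T_b$ index the planted rows of $U_b$. Let $v$ be the indicator vector of the planted columns, scaled to unit length, and put $q_b=\sum_{i\in T_b}u_i$. With probability $1-o(1)$, both $T_1$ and $T_2$ have size between $k/3$ and $k$.

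Given the planted sets, the rows are independent. A planted row has mean $\mu v$, where, for $g\sim\mathcal N(0,\mathbf I_d)$,
$$\mu=\sqrt\ell\,\frac{\mathbb E|g_1|}{\mathbb E\|g\|}\ge\frac34\sqrt{\frac\ell d}.$$
The total variance of $q_b$ is at most $k=o(k^2\mu^2)$. So, with probability $1-o(1)$,
$$\|q_b\|\ge\frac{k}{5d^{1/4}\sqrt{\log n}},\qquad\Big\|\frac{q_b}{\|q_b\|}-v\Big\|=o(1).\tag{7}$$

Let $\mathcal G$ be the set of pairs of lists whose two residuals are at most $3n^{-4}$. If the estimates are accurate and the test accepts, then $(U_1,U_2)\in\mathcal G$. Unplanted rows are symmetric, so $(U_1^{(T_1)},U_2^{(T_2)})$ has the same law as $(-U_1,-U_2)$. Since $G$ is odd, $\mathcal G$ is invariant under negation. Therefore
$$\mathbb P\big((U_1^{(T_1)},U_2^{(T_2)})\in\mathcal G\big)=\mathbb P\big((U_1,U_2)\in\mathcal G\big)\ge\mathbb P(\text{accept})-o(1).\tag{8}$$

Suppose that the estimates are accurate, (7) holds, the test accepts, and the flipped pair lies in $\mathcal G$. Then
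$$\|G(U_b)-G(U_b^{(T_b)})-2aq_b\|\le6n^{-4}.$$
By (6), every unit vector $h$ in the kernel of $P_b$ has $h^\top V(U_b)h\le(10^4+1)\rho^2/d$. Property 2 and (6) now give
$$\|(\mathbf I_d-P_b)q_b\|\le\frac{C\varepsilon\rho\log^2n}{a\sqrt d}\le\frac{C'\varepsilon\rho\,n\log^3n}{d}\le\frac{C'k}{d^{1/4}\log n}.$$
By (7), this is $o(\|q_b\|)$, and so $\|P_bv-v\|=o(1)$ for both $b$. It follows that $\|P_1P_2\|_2=1-o(1)$, which contradicts acceptance.

Acceptance and the event on the left of (8) thus occur together with probability $o(1)$. By (8), the test accepts with probability at most $1/2+o(1)$. Its advantage is at least $0.48-o(1)$ for infinitely many $d$, contradicting Conjecture 3.1. ∎
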